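# Acceleration, and its loss, in non-stationary parallel multisplitting AOR methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether one pair of parameters $(\mu,\omega)$ can give the non-stationary multisplitting AOR methods the order-of-magnitude gain of optimal SOR when the schedule is not known in advance. We treat symmetric H-matrices with positive diagonal, non-overlapping blocks, and synchronous or asynchronous schedules in which each processor performs between $p$ and $Q$ local sweeps per epoch. The methods converge for $1\le\mu\le2$ and $0<\omega\le p^{1/2}Q^{-3/2}/200$. This bound is independent of the matrix and of the number of processors, and its order is optimal when $p=Q$. If $\mu$ is Young's parameter and the diagonally scaled strict lower triangle has spectral norm at most $1/2$, the rate per epoch is at least a constant times $\omega p$ times the smaller of Young's rate and the rate of exact block Jacobi. For the naturally ordered five-point Laplacian on a fixed number of strips, with $p,Q,\omega$ fixed, this gives $O(h^{-1})$ epochs, whereas the classical parameter range needs order $h^{-2}$. The norm condition cannot be dropped. For a family of consistently ordered Stieltjes matrices with Jacobi radius $1-\varepsilon$, periodically raising some sweep counts from one to two reduces the rate from at least order $\sqrt\varepsilon$ to $O(\varepsilon)$.

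**Key words.** non-stationary multisplitting, AOR method, asynchronous algorithms, H-matrices, rate of convergence.

## 1. Introduction

We are concerned with the speed of parallel relaxation methods for a linear system

$$Ax=b,\tag{1.1}$$

where $A\in\mathbb R^{n\times n}$ is a symmetric H-matrix with positive diagonal. Write $A=D-L-L^T$, with $D$ diagonal and $L$ strictly lower triangular, and put $\rho=\rho(D^{-1}|L+L^T|)<1$.

In a multisplitting method [15], each of $r$ processors has its own splitting $A=D-L_j-V_j$ and a diagonal weighting matrix $E_j$. Wang [17] combined this construction with the AOR method [9]. A *sweep* of processor $j$ is then the map

$$P_jx=x+\omega(D-\mu L_j)^{-1}(b-Ax).\tag{1.2}$$

Fuster, Migallón and Penadés [7], following [3] and [14], let processor $j$ perform $q(l,j)$ sweeps at iteration $l$, with or without synchronization. They proved convergence for H-matrices when

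$$0\le\mu\le\omega<\frac{2}{1+\rho},\qquad\omega\ne0.\tag{1.3}$$

They observed little benefit from having two parameters, and reported experiments only for $\mu=\omega$, with sweep counts independent of $l$.

The main attraction of overrelaxation is Young's theorem [20]. For consistently ordered Stieltjes matrices, sequential SOR with the parameter

$$\mu_*=\frac{2}{1+\sqrt{1-\rho^2}}$$

has a rate of order $\sqrt{1-\rho}$ instead of $1-\rho$. That theorem relies on a rigid order of updates. It is natural to ask whether the gain can survive when the numbers $q(l,j)$ and the order of the processors keep changing.

We show that it can, for non-overlapping blocks and schedules with bounded imbalance. The second parameter is what makes this work: we take $\mu=\mu_*$ and a small $\omega$ that does not depend on $A$, so that $\mu>\omega$, opposite to (1.3). Theorem 4.2 gives convergence for every ordering of the unknowns. When $\|D^{-1/2}LD^{-1/2}\|_2\le1/2$, it also gives a rate limited only by Young's rate and by that of exact block Jacobi, up to a factor proportional to $\omega$. Theorem 5.3 shows that, without this norm condition, non-stationarity alone can remove the entire gain, although it only adds sweeps.

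Several earlier results are related.

- Convergence of non-stationary multisplittings for positive definite matrices is studied in [5].
- For stationary synchronous iterations, Yang [19] analyzes inner and outer relaxation parameters in hybrid smoothers; these correspond to $\mu$ and $\omega/\mu$. Xie and Adams [18] retain Young's rate in parallel by prescribing the order of the updates.
- It is classical that small steps restore convergence under bounded delays [2, Chapter 7]. Applied to our updates in the Euclidean norm, that argument requires $\omega\to0$ under mesh refinement.
- The asynchronous rates in [1] and [4] are those of unaccelerated randomized relaxation. The range proved in [6] for asynchronous second order Richardson iteration excludes the optimal parameters.
- Asynchronous square-root acceleration is obtained in [10] for a different algorithm, in expectation, using random block selection and auxiliary momentum vectors.

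To our knowledge, no accelerated rate was known for the algorithms of [7]. Ours is deterministic and holds for every admissible schedule.

Section 2 collects notation and inequalities, and Section 3 describes the algorithms. Section 4 contains the convergence analysis. Section 5 treats the Laplace problem of [7] and the examples that show the limits of the theory.

## 2. Preliminaries

Absolute values and the symbol $\le$ are understood entrywise, and $\preceq$ is the positive semidefinite order. We write $\|\cdot\|$ for the Euclidean or spectral norm, and $\|v\|_S^2=v^TSv$. The comparison matrix $\langle S\rangle$ has diagonal entries $|s_{ii}|$ and off-diagonal entries $-|s_{ij}|$. If $S$ is symmetric with positive diagonal, then

$$|v|^T\langle S\rangle|v|\le v^TSv.\tag{2.1}$$

A Stieltjes matrix is a symmetric positive definite matrix with $S=\langle S\rangle$.

The substitution $x\mapsto D^{1/2}x$ preserves the algorithms and the energy norm of the error, so **we assume $D=I$**. Put $\varepsilon=1-\rho$. The spectra of $A$ and $\langle A\rangle$ lie in $[\varepsilon,2]$.

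The unknowns are divided into $r$ arbitrary disjoint sets, and $E_j$ is the coordinate projection onto the $j$th set. As in the experiments of [7], we take $L_j=E_jLE_j$. Define

$$A_0=\sum_jE_jAE_j,\qquad L_0=\sum_jL_j,\qquad C=A_0-A,$$

$$\lambda=\lambda_{\min}(A_0^{-1}A),\qquad\chi=2+\frac{\max\{0,\,4\|L\|^2-1\}}{\varepsilon}.$$

Block Jacobi with exact solves has iteration matrix $A_0^{-1}C$. We have $\lambda\ge1-\rho(A_0^{-1}C)$, with equality for Stieltjes matrices. Also, $\chi=2$ when $\|L\|\le1/2$, a condition familiar from the theory of SSOR [20].

For $1\le\mu\le2$ and $\omega>0$, set

$$\delta=\frac2\mu-1,\qquad\theta=\frac{2\omega}\mu,\qquad G=(1+\delta)I-2L_0,\qquad W=\frac{G+G^T}2=\delta I+A_0.$$

Thus $0\le\delta\le1$ and $\omega\le\theta\le2\omega$. For $\mu=\mu_*$ we have $\delta=\sqrt{1-\rho^2}$. Since $W$ is positive definite, $G$ is nonsingular. Both matrices commute with every $E_j$. We use the norms

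$$\|f\|_*=\|f\|_{W^{-1}},\qquad N(e)=\|G^{-1}Ae\|_W,$$

the first of which is dual to $\|\cdot\|_W$.

**Lemma 2.1.** *The following hold for real vectors $u,v,f$.*

(a) $u^T|C|v\le\|u\|_{\langle A_0\rangle}\|v\|_{\langle A_0\rangle}$. *Moreover, $A\preceq2W$ and $\langle A\rangle\preceq2\langle W\rangle$.*

(b) *If $|f|\le|C|u$, then $\|f\|_*\le\|u\|_{\langle W\rangle}$.*

(c) $\|\,|A|u\|_{\langle W\rangle}\le6\|u\|_{\langle W\rangle}$.

(d) $\|G^{-1}f\|_W\le\|f\|_*$, $\ \|A_0v\|_*\le\|v\|_W$, *and* $\|Av\|_*\le2\|v\|_W$.

*Proof.* Since $\langle A\rangle=\langle A_0\rangle-|C|$ is positive definite, $|u|^T|C||u|\le|u|^T\langle A_0\rangle|u|$. By (2.1), the right side is bounded by both $u^T\langle A_0\rangle u$ and $u^TA_0u$. Hence $\pm|C|\preceq\langle A_0\rangle$ and $\pm C\preceq A_0$, which gives (a).

For (b), part (a) and (2.1) give $v^Tf\le|v|^T|C|u\le\|v\|_W\|u\|_{\langle W\rangle}$ for all $v$.

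For (c), use $|A|=2I-\langle A\rangle$ and

$$\|\langle A\rangle u\|_{\langle W\rangle}^2\le3\|\langle A\rangle u\|^2\le6u^T\langle A\rangle u\le12\|u\|^2_{\langle W\rangle}.$$

Finally, $g=G^{-1}f$ satisfies $\|g\|_W^2=g^Tf\le\|g\|_W\|f\|_*$. The rest of (d) follows from $0\preceq A_0\preceq W$ and $0\preceq A\preceq2W$. ∎

**Lemma 2.2.** *If $\mu=\mu_*$, then $\|e\|_A^2\le4(1/\lambda+\chi/\delta)\,N(e)^2$ for all $e$.*

*Proof.* Let $g=G^{-1}Ae$. Then

$$\|e\|_A^2=e^TGg=\delta e^Tg+e^T(I-2L)g+2e^T(L-L_0)g.$$

Since $\delta^2\le2\varepsilon$, we have $\delta\|e\|\le\sqrt\chi\,\|e\|_A$. Next,

$$\|(I-2L^T)e\|^2=2\|e\|_A^2+4\|L^Te\|^2-\|e\|^2\le\chi\|e\|_A^2.$$

Since $|L-L_0|\le|C|$, Lemma 2.1(a) and (2.1) give

$$e^T(L-L_0)g\le\|e\|_{A_0}\|g\|_{A_0}\le\lambda^{-1/2}\|e\|_A\|g\|_{A_0}.$$

Therefore $\|e\|_A\le2\sqrt\chi\,\|g\|+2\lambda^{-1/2}\|g\|_{A_0}$. Now apply the Cauchy–Schwarz inequality, using $N(e)^2=\delta\|g\|^2+\|g\|_{A_0}^2$. ∎

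**Theorem 2.3** (Schwenk [16]). *If $F=(f_{ij})$ is a nonnegative square matrix, then $\rho(F)\ge\rho\big((\sqrt{f_{ij}f_{ji}})\big)$.*

## 3. Non-stationary methods

We recall Algorithms 2 and 3 of [7]. Both start from a given $x^{(0)}$ and use integers $q(l,j)\ge1$.

**Algorithm 1** (synchronous). For $l=0,1,\dots$, compute

$$x^{(l+1)}=\sum_{j=1}^rE_jP_j^{q(l,j)}x^{(l)}.$$

**Algorithm 2** (asynchronous). Every processor first reads $x^{(0)}$. Processor $j$ then repeats the following steps without waiting for the others.

1. From the vector $x^{(l)}$ that it last read, compute $y=P_j^{q(l,j)}x^{(l)}$.
2. Replace the current global vector $x$ by $(I-E_j)x+E_jy$, and read the result.

A schedule is **$(p,Q)$-balanced**, where $1\le p\le Q$ are integers, if the global updates can be cut into consecutive groups, called *epochs*, in each of which the updates of every processor account for between $p$ and $Q$ sweeps.

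For Algorithm 1, the iterations are epochs when $p\le q(l,j)\le Q$. For Algorithm 2, it is assumed in [7] that every processor occurs among any $m$ consecutive updates. If $q(l,j)\le\bar q$, such a schedule is $(1,(m-r+1)\bar q)$-balanced. In both algorithms, an update is computed from a vector read no earlier than the start of the preceding epoch.

By (1.2), a sweep of processor $j$ acts on an error vector $y$ as

$$y\mapsto y-\theta E_jG^{-1}Ay-\omega(I-E_j)Ay.\tag{3.1}$$

The last term changes only the processor's private copy of the other blocks, but it affects later sweeps of the same update.

Let $e_k$ be the global error at the start of epoch $k$, for $k\ge0$. Let $y_{ji}$ be the error vector entering the $i$th of the sweeps that belong to the updates of processor $j$ in that epoch. No other processor writes to block $j$, so

$$e_{k+1}=e_k-\theta\sum_{j,i}g_{ji},\qquad g_{ji}=E_jG^{-1}Ay_{ji}.\tag{3.2}$$

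## 4. Convergence

Our assumption on the parameters is

$$1\le\mu\le2,\qquad0<\omega\le\frac{\sqrt p}{200\,Q^{3/2}}.\tag{4.1}$$

The energy removed by a sweep is measured by $W$, which may be nearly singular. However, outdated and private values reach a block only through $C$, and $W$ controls $C$ with an absolute constant. This is why (4.1) need not depend on $A$. Entrywise majorants common to all processors remove the dependence on $r$. The induction comparing consecutive epochs is in the spirit of [13].

**Lemma 4.1.** *Assume (4.1), and run Algorithm 1 or 2 with a $(p,Q)$-balanced schedule. Then, for all $k$,*

$$0.9\,\theta p\,N(e_k)^2\le\|e_k\|_A^2-\|e_{k+1}\|_A^2\le4\,\theta Q\,N(e_k)^2.\tag{4.2}$$

*Every global error $e$ produced in epoch $k$ satisfies $\|e-e_k\|_A\le2\theta Q\,N(e_k)$.*

*Proof.* Put $\sigma=\theta Q$, so that $\sigma\le\sqrt{p/Q}/100\le1/100$. Write $g=G^{-1}Ae_k$ and $N=N(e_k)$, and define

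$$X_k^2=\sum_j\max_i\|g_{ji}\|_W^2,\qquad Y^2=\sum_j\max_i\|E_jA(y_{ji}-e_k)\|_*^2,\qquad Z^2=\sum_{j,i}\|g_{ji}\|_W^2.$$

By Lemma 2.1(d), $\|g_{ji}-E_jg\|_W\le\|E_jA(y_{ji}-e_k)\|_*$. The triangle inequality in $\mathbb R^r$ then gives

$$X_k\le N+Y,\qquad\sqrt p\,(N-Y)\le Z\le\sqrt Q\,X_k.\tag{4.3}$$

Set $X_{-1}=0$. We assume inductively that $X_{k-1}\le2N(e_k)$, and proceed in three steps.

(i) *The local vectors.* By (3.1), $y_{ji}=e_k+\Delta_{ji}+z_{ji}$. Here $\Delta_{ji}$ is a signed sum of distinct increments $\theta g_{j'i'}$ from epochs $k-1$ and $k$. The vector $z_{ji}$ collects the last terms of (3.1) over the earlier sweeps of the same update, so $E_jz_{ji}=0$.

Let $u$ be the sum of the absolute values of all increments of these two epochs, and put $U=\sigma(X_{k-1}+X_k)$. The triangle inequality in each block, together with (2.1), gives

$$|\Delta_{ji}|\le u,\qquad\|u\|_{\langle W\rangle}\le U,\qquad\sum_j\max_i\|E_j\Delta_{ji}\|_W^2\le U^2.\tag{4.4}$$

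Put $w=2|g|+u$. Since $|Ae_k|=|Gg|\le2|A||g|$, we have $|Ay_{ji}|\le|A|(w+|z_{ji}|)$. Thus consecutive vectors $z,z'$ within one update satisfy

$$w+|z'|\le(I+\theta|A|)(w+|z|).$$

Each update starts with $z=0$ and has at most $Q$ sweeps. Therefore

$$|z_{ji}|\le\bar z:=\big[(I+\theta|A|)^Q-I\big]w\quad\text{for all }j,i.$$

By Lemma 2.1(c),

$$\|\bar z\|_{\langle W\rangle}\le\big(\exp(6\sigma)-1\big)(2N+U)\le6.2\,\sigma(2N+U).$$

(ii) *The bound on $Y$.* We have

$$E_jA(y_{ji}-e_k)=A_0E_j\Delta_{ji}-E_jC(\Delta_{ji}+z_{ji}).$$

For each $j$, choose the index $i$ attaining the maximum in $Y$, and sum over $j$. The resulting vector has $\|\cdot\|_*$-norm $Y$. The first terms contribute at most $U$, by (4.4) and Lemma 2.1(d). The sum of the second terms is bounded in absolute value by $|C|(u+\bar z)$. Lemma 2.1(b) now yields

$$Y\le2U+6.2\,\sigma(2N+U)\le2.1\,U+12.4\,\sigma N.$$

The induction hypothesis and (4.3) give $U\le\sigma(3N+Y)$. Hence $Y\le18.7\,\sigma N+0.021\,Y$, and so

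$$Y\le20\,\sigma N\le\tfrac15\sqrt{p/Q}\,N.$$

It follows from (4.3) that

$$X_k\le1.2N,\qquad0.8\sqrt p\,N\le Z\le1.2\sqrt Q\,N,\qquad\sqrt Q\,Y\le Z/4.\tag{4.5}$$

Any partial sum of the increments of epoch $k$ has $W$-norm at most $\sigma X_k\le1.2\,\sigma N$. Since $A\preceq2W$, this proves the last assertion of the lemma. By Lemma 2.1(d), it also gives $N(e_{k+1})\ge(1-2.4\sigma)N$. Thus $X_k\le2N(e_{k+1})$, which closes the induction.

(iii) *The energy.* Let $v=e_k-e_{k+1}$. Since $g_{ji}^TAy_{ji}=g_{ji}^TGg_{ji}=\|g_{ji}\|_W^2$, we obtain

$$|v^TAe_k-\theta Z^2|=\theta\Big|\sum_{j,i}g_{ji}^TE_jA(y_{ji}-e_k)\Big|\le\theta Z\sqrt Q\,Y\le\tfrac14\theta Z^2.$$

Also, $\|v\|_A^2\le2\theta^2QZ^2\le0.02\,\theta Z^2$. The decrease in energy equals $2v^TAe_k-\|v\|_A^2$, so it lies between $1.48\,\theta Z^2$ and $2.5\,\theta Z^2$. Together with (4.5), this proves (4.2). ∎

**Theorem 4.2.** *Let $A$ be a symmetric H-matrix with positive diagonal, with the non-overlapping multisplitting of Section 2. If (4.1) holds, Algorithms 1 and 2 converge to the solution of (1.1) for every initial vector and every $(p,Q)$-balanced schedule. If in addition $\mu=\mu_*$, then every epoch satisfies*

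$$\|e_{k+1}\|_A^2\le\left[1-\frac{\omega p}{5}\left(\frac1\lambda+\frac{\chi}{\sqrt{1-\rho^2}}\right)^{-1}\right]\|e_k\|_A^2.\tag{4.6}$$

*In particular, (4.6) holds with $\chi=2$ when $\|D^{-1/2}LD^{-1/2}\|\le1/2$.*

*Proof.* By (4.2), $\sum_kN(e_k)^2<\infty$. Since $N$ is a norm, $e_k\to0$. The last assertion of Lemma 4.1 extends this to all global errors. Combining (4.2) with Lemma 2.2 and $\theta\ge\omega$ gives (4.6). ∎

**Remarks.**

1. The theorem also holds when the last term of (3.1) is omitted, as in block two-stage methods. In that case $z_{ji}=0$.
2. Outside block $j$, the proof uses only $|\Delta_{ji}|\le u$. A processor may therefore read each component of the other blocks from a different global vector of the current or preceding epoch.

For comparison, consider Algorithm 1 with $q\equiv1$. Its iteration matrix is $H=I-\omega(I-\mu L_0)^{-1}A$. Part (a) below, in the spirit of Kahan's extension of Young's theory [11], shows that the ordering plays no role in the bound for this schedule. Part (b) shows that the term $1/\lambda$ in (4.6) is needed.

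**Proposition 4.3.**

(a) *If $\mu=\mu_*$ and $0<\omega\le1/4$, then $1-\rho(H)^2\ge\omega(1/\lambda+2/\delta)^{-1}$.*

(b) *If $A$ is a Stieltjes matrix and $\lambda^2\le\varepsilon/2$, then $\rho(H)\ge1-2\omega\lambda$ for all $\mu\le2$ and $\omega>0$.*

*Proof.* (a) Let $Hx=\zeta x$, where $x\in\mathbb C^n$ is a unit vector. Write $\alpha=x^*Ax$ and $x^*Gx=\kappa-i\tau$, so that $\kappa=\delta+x^*A_0x$ and $\zeta=1-\theta\alpha/(\kappa-i\tau)$. We have

$$|1-\alpha+i\tau|=|x^*(2L_0+C)x|\le|x|^T|L+L^T||x|\le\rho,$$

and hence $\tau^2\le2\alpha-\delta^2$. Since $\theta\le1/2$ and $\alpha\le2\kappa$,

$$1-|\zeta|^2=\frac{\theta\alpha(2\kappa-\theta\alpha)}{\kappa^2+\tau^2}\ge\theta\left(\frac\kappa\alpha+\frac{\tau^2}{\alpha\kappa}\right)^{-1}.$$

The expression in the last parentheses is at most $1/\lambda+\delta/\alpha+(2\alpha-\delta^2)/(\alpha\delta)=1/\lambda+2/\delta$.

(b) Let $x\ge0$ be a unit Perron vector of $A_0^{-1}C$, and put $\alpha_0=x^TA_0x\le1$. Then $\lambda\alpha_0=x^TAx\ge\varepsilon\ge2\lambda^2$, so $\lambda\le1/2$. For $0\le\nu\le\nu_0:=2\lambda-2\lambda^2$, the matrix

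$$F(\nu)=(1-\mu\nu)L_0+L_0^T+C$$

is nonnegative. Since $\sqrt{1-\mu\nu_0}\ge1-2\lambda$, Theorem 2.3 and the Rayleigh quotient at $x$ give

$$\rho(F(\nu_0))\ge(1-2\lambda)(1-\alpha_0)+(1-\lambda)\alpha_0=1-2\lambda+\lambda\alpha_0\ge1-\nu_0.$$

On the other hand, $\rho(F(0))<1$. Thus $\rho(F(\nu))=1-\nu$ for some $\nu\in(0,2\lambda]$. The matrix $A-\nu(I-\mu L_0)=(1-\nu)I-F(\nu)$ is then singular, and $1-\omega\nu$ is an eigenvalue of $H$. ∎

## 5. Examples

We begin with the test problem of [7]. Let $A$ be the five-point Dirichlet Laplacian on a $J\times K$ grid, $J,K\ge2$, in the natural ordering. Each processor owns a strip of consecutive grid lines, and the widths are arbitrary. Here

$$\varepsilon=1-\tfrac12\Big(\cos\frac\pi{J+1}+\cos\frac\pi{K+1}\Big),$$

which has order $h^2$ on a fixed rectangle with mesh width $h$.

**Theorem 5.1.** *For this problem, the following hold.*

(a) *If $\mu=\mu_*$ and (4.1) holds, Algorithms 1 and 2 satisfy, for every $(p,Q)$-balanced schedule,*

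$$\|e_{k+1}\|_A^2\le\Big(1-\frac{\omega p\sqrt\varepsilon}{5(r+2)}\Big)\|e_k\|_A^2.$$

(b) *There is an initial error for which, under (1.3) and with any schedule, both algorithms need at least $1/(336\,\varepsilon)$ sweeps in total to halve the $A$-norm of the error.*

(c) *On the unit square with a fixed number $r\ge7$ of equal strips, $1-\rho(H)\le(4\pi^2+o(1))\,h/r$ as $h\to0$, uniformly for $\mu\le2$ and $0<\omega\le2$.*

*Proof.* (a) We have $L=(S_1+S_2)/4$, where $S_1,S_2$ are the truncated shifts in the two directions. Hence $\|L\|\le1/2$.

Let $x_1,\dots,x_J$ be the grid lines of a vector $x$, and set $x_0=x_{J+1}=0$. Then $\sum_i\|x_{i+1}-x_i\|^2\le4\|x\|_A^2$, and

$$2\max_i\|x_i\|^2\le\sum_i\|x_{i+1}-x_i\|\,\|x_{i+1}+x_i\|\le4\|x\|_A\|x\|\le4\varepsilon^{-1/2}\|x\|_A^2.$$

Each of the $r-1$ interfaces contributes a term $\frac12x_i^Tx_{i+1}$ to $x^TCx$. Therefore $1/\lambda\le1+(r-1)/\sqrt\varepsilon\le r/\sqrt\varepsilon$. Since $\delta\ge\sqrt\varepsilon$, the claim follows from (4.6).

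(b) Let $v>0$ be the product of sines with $Av=\varepsilon v$, and let $\|y\|_v=\max_i|y_i|/v_i$. Let $J_j$ be the matrix of a sweep. Under (1.3),

$$|J_j|v\le(I-\mu L_j)^{-1}\big[(|1-\omega|+\omega\rho)I-\mu L_j\big]v\le v,$$

so $\|J_j\|_v\le1$.

Since $(\sin t)/t$ decreases on $(0,\pi)$, we have $S_i^kv\le(k+1)v$. Hence $L^kv\le2^{-k}(k+1)^2v$. As $\mu\le\omega\le3/2$,

$$\|J_jv-v\|_v=\omega\varepsilon\|(I-\mu L_j)^{-1}v\|_v\le\tfrac32\,\varepsilon\sum_{k\ge0}(3/4)^k(k+1)^2=168\,\varepsilon.$$

Start from the error $v$. A sweep increases the $\|\cdot\|_v$-distance to $v$ by at most $168\varepsilon$, and mixing blocks does not increase the largest such distance. After $t$ sweeps in total, therefore, $e\ge(1-168\,\varepsilon t)v$. Since $v^TAe=\varepsilon v^Te$, this gives $\|e\|_A\ge(1-168\,\varepsilon t)\|v\|_A$.

(c) Normalize $\|v\|=1$. Then $v^TCv\sim h\sum_{i=1}^{r-1}\sin^2(i\pi/r)=rh/2$, while $\varepsilon\sim\pi^2h^2/2$. Thus

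$$\lambda\le\frac{\varepsilon}{\varepsilon+v^TCv}\sim\frac{\pi^2h}r.$$

Since $r>2\pi$, Proposition 4.3(b) applies for small $h$. ∎

For fixed $r,p,Q,\omega$, part (a) halves the error in $O(h^{-1})$ epochs. By part (b), the range (1.3) needs at least order $h^{-2}$. Part (c) shows that the order $h/r$ in (a) cannot be improved.

The remaining examples use two processors and the consistently ordered Stieltjes matrices

$$A=\begin{pmatrix}A_1&-\gamma I\\-\gamma I&A_1\end{pmatrix},\qquad A_1=\begin{pmatrix}1&-\beta\\-\beta&1\end{pmatrix},\qquad\beta=1-\gamma-\varepsilon,\tag{5.1}$$

with small $\gamma,\varepsilon>0$. Here $\rho=1-\varepsilon$ and $\lambda=\varepsilon/(\varepsilon+\gamma)$. Put $s=(1,1)^T$ and $a=(1,-1)^T$. At $\beta=1$ and $\mu=2$ we have $A_1=aa^T$, and the diagonal block $G_1$ of $G$ satisfies

$$G_1^{-1}a=s,\qquad G_1^{-1}s=2s-a.\tag{5.2}$$

When $p=Q$, condition (4.1) reads $\omega\le1/(200Q)$. This is optimal up to the constant.

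**Proposition 5.2.** *Let $Q\ge1$ and $\omega>6/(Q+3)$. For some matrix (5.1), Algorithm 1 with $\mu=\mu_*$ and $q\equiv Q$ diverges.*

*Proof.* By symmetry, an iteration maps errors of the form $(y,-y)$ to $(H_-y,-H_-y)$, where $H_-$ has order two. First take $\varepsilon=0$ and $\mu=2$. Let $T$ be the matrix of one sweep for $A_1$ alone. Direct calculation gives

$$\det T=1-\omega(2-\omega)(1-\beta^2).$$

At $\gamma=0$ we have $T=T_0:=I-\omega sa^T$, and $T_0^{-k}=I+k\omega sa^T$. Expanding (3.1) to first order in the coupling,

$$H_-=T^Q-\omega\gamma\sum_{k=0}^{Q-1}T_0^{Q-1-k}G_1^{-1}(I-\omega aa^T)^k+O(\gamma^2).$$

Computing in the basis $s,a$ with (5.2), we find that $T_0^{-1-k}G_1^{-1}(I-\omega aa^T)^k$ has trace $2-2(k+1)\omega$. Hence

$$\det H_-=1+\gamma\omega Q\,[\omega(Q+3)-6]+O(\gamma^2).$$

Fix a small $\gamma$ for which this exceeds one. Since $\mu_*\to2$ as $\varepsilon\to0$, the determinant still exceeds one for small $\varepsilon>0$ and $\mu=\mu_*$. ∎

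Proposition 4.3(a) might suggest that $\chi$ can always be replaced by a constant in (4.6). The next theorem shows that it cannot.

The construction rests on Garabedian's view of overrelaxation as weakly damped motion [8]. The two blocks behave like two masses joined by a spring and falling towards the solution. If their clocks alternately run faster and slower, the spring can hold them in place, much as vibration supports Kapitza's pendulum [12].

**Theorem 5.3.** *Fix $0<\omega\le1/600$. In (5.1) take $\gamma=\sqrt\varepsilon$, and let $\mu=\mu_*$. There are constants $c_1,c_2>0$, depending only on $\omega$, such that Algorithm 1 has the following properties for all small $\varepsilon$.*

(a) *With $q\equiv1$, the convergence factor is at most $1-c_1\sqrt\varepsilon$.*

(b) *There is an integer $m$ such that the periodic schedule using $(q_1,q_2)=(1,2)$ for $m$ iterations, and then $(2,1)$ for $m$ iterations, has convergence factor per iteration at least $1-c_2\varepsilon$.*

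*Proof.* Write $\varepsilon=\eta^4$ and $\gamma=\eta^2$. Both $\lambda$ and $\delta$ have order $\eta^2$, so (a) follows from Proposition 4.3(a).

For (b), condition (4.1) holds with $p=1$ and $Q=2$. Lemma 4.1 therefore applies to every iteration, and the energy never increases. Implied constants below may depend on $\omega$, and $\asymp$ denotes two-sided bounds.

(i) *The limiting equations.* Write block $j$ of the error as

$$(1+\eta^2x_j)\,s-\frac{\eta^3v_j}{\sqrt2}\,a,$$

and put $y=x_1-x_2$. For $(x,v)$ in a bounded set, the first block of $Ae$ is

$$\eta^4(1+y)s-\sqrt2\,\eta^3v_1a+O(\eta^5).$$

The second block is the same with $-y,v_2$ in place of $y,v_1$. Relations (5.2) hold up to $O(\eta^2)$, and $\theta=\omega+O(\eta^2)$. The last term of (3.1) is $O(\eta^3)$, so it changes the processor's own residual in a second sweep by only $O(\eta^5)$.

Consequently one iteration is, up to $O(\eta^2)$, an Euler step of length $\tau=\sqrt2\,\omega\eta$ for

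$$x_j'=q_jv_j,\qquad v_1'=-q_1(1+y),\qquad v_2'=-q_2(1-y).\tag{5.3}$$

(ii) *A periodic orbit.* For $(q_1,q_2)=(1,2)$, system (5.3) gives $y''=3-5y$. Choose $\varphi\in(\pi/2,\pi)$ with $\tan\varphi=-4\varphi$, and set $t_0=\varphi/\sqrt5$. On $[-t_0,t_0]$, take the solution with

$$y(t)=\frac35\Big(1-\frac{\cos\sqrt5\,t}{\cos\varphi}\Big),\qquad v_j(0)=0,\qquad x_j(-t_0)=0.$$

The functions $v_j$ are odd, so $x_j(t_0)=0$. Since $(v_1+v_2)'=y-3$,

$$(v_1+v_2)(t_0)=-\frac3{5\sqrt5}\,(4\varphi+\tan\varphi)=0.$$

The state at $t_0$ is thus the state at $-t_0$ with the processors exchanged. A further interval of length $2t_0$ with $(q_1,q_2)=(2,1)$ restores the initial state.

Put $m=\lfloor2t_0/\tau\rfloor\asymp1/\eta$. Let $\Phi$ be the error matrix of the $2m$ iterations in a period, and let $\hat e$ be the error corresponding to the state at $-t_0$. By the usual error bound for Euler's method, $(x,v)$ returns to within $O(\eta)$ of its initial value. Each block of $\Phi\hat e-\hat e$ is therefore $O(\eta^3)s+O(\eta^4)a$.

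The eigenvectors $\mathbf 1=(s,s)$, $(s,-s)$ and $(a,\pm a)$ of $A$ have eigenvalues of order $\eta^4$, $\eta^2$ and $1$, respectively. Hence $\|\hat e\|_A\asymp\eta^2$ and

$$\|\Phi\hat e-\hat e\|_A=O(\eta^2)\|\hat e\|_A.\tag{5.4}$$

Moreover, the angle between $\hat e$ and $\mathbf 1$ in the $A$-inner product is $O(\eta)$. The projection $\Pi$ onto $\mathbf 1^\perp$ along $\hat e$ thus satisfies $\|\Pi\|_A=1+O(\eta^2)$.

(iii) *The dissipation.* Split an arbitrary error as $e=e^\parallel+e^\perp$, parallel and orthogonal to $\mathbf 1$. If block $j$ of $Ae$ is $\alpha_js+\alpha_j'a$, then block $j$ of $G^{-1}Ae$ is

$$(2\alpha_j+\alpha_j')s-\alpha_ja+O\big(\eta^2(|\alpha_j|+|\alpha'_j|)\big).$$

Each block of $W$ has eigenvalues of order $\eta^2$ on $s$ and of order $1$ on $a$. Therefore

$$N(e)^2\asymp\sum_j\big(\alpha_j^2+\eta^2\alpha_j'^{\,2}\big)\asymp\eta^4\|e^\parallel\|_A^2+\eta^2\|e^\perp\|_A^2.\tag{5.5}$$

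Start from an error $f\perp\mathbf 1$. By Lemma 4.1 and (5.5), each iteration moves it by $O(\eta)\|f\|_A$ in the $A$-norm. Its orthogonal part thus keeps norm at least $\|f\|_A/2$ for an initial number of iterations of order $1/\eta$. Each of these removes at least a constant times $\eta^2\|f\|_A^2$ of energy. For some $c>0$, then,

$$\|\Phi f\|_A\le(1-c\eta)\|f\|_A\qquad(f\perp\mathbf 1).\tag{5.6}$$

(iv) *An invariant cone.* Suppose that a period starts with an error satisfying

$$\|\Pi e\|_A\le R\eta\|e\|_A,\tag{5.7}$$

where $R$ is a constant to be chosen. Then $\|e^\perp\|_A=O_R(\eta)\|e\|_A$.

By Lemma 4.1 and (5.5), an iteration multiplies the norm of the orthogonal part by at most $1+O(\eta)$ and adds at most $O(\eta^2)\|e\|_A$. That norm therefore stays $O_R(\eta)\|e\|_A$ throughout the period. By (4.2) and (5.5), each iteration removes $O_R(\eta^4)\|e\|_A^2$ of energy. Hence

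$$\|\Phi e\|_A\ge\big(1-O_R(\eta^3)\big)\|e\|_A.\tag{5.8}$$

Write $e=\xi\hat e+\Pi e$, so that $\|\xi\hat e\|_A\le3\|e\|_A$ and

$$\Pi\Phi e=\xi\,\Pi(\Phi\hat e-\hat e)+\Pi\Phi\Pi e.$$

By (5.4) and (5.6), there is a constant $c'$, independent of $R$, with

$$\|\Pi\Phi e\|_A\le\big[c'\eta^2+(1-c\eta/2)R\eta\big]\|e\|_A.$$

Choose $R=4c'/c$. The right side is then $(1-c\eta/4)R\eta\|e\|_A$. By (5.8), this is at most $R\eta\|\Phi e\|_A$ for small $\eta$.

Thus $\Phi$ preserves (5.7). Since $\hat e$ satisfies (5.7), inequality (5.8) applies to all the vectors $\Phi^k\hat e$. It follows that $\rho(\Phi)\ge1-O(\eta^3)$, and

$$\rho(\Phi)^{1/(2m)}\ge1-O(\eta^4)=1-O(\varepsilon).\qquad∎$$

These results concern orders of magnitude. The constant $200$ has not been optimized, and we make no claim of a gain at the mesh sizes used in [7]. We do not know whether the exponent $3/2$ in (4.1) is optimal when $p$ is much smaller than $Q$.
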